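# A SHORT PROOF OF THE UNIVARIATE CLUSTER BOUND IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearfott and Du bounded the number of intervals that the midpoint test leaves on either side of a global minimizer of a $C^2$ function of one variable. We derive their bound, with the same constant, from one chain of inequalities. The setting is theirs: the intervals have equal width, the minimum value has been found, and the function has positive second derivative and increases away from the minimizer across the cluster. The last condition is automatic for small widths when the minimizer is unique, interior and nondegenerate, and it cannot be omitted in general. The proof condenses the original argument and needs neither a separate rejection criterion nor a Taylor expansion.

*Key words and phrases.* cluster problem, branch and bound, midpoint test, inclusion function, excess width.

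## 1. Introduction and Basic Concepts

Let $f$ be continuous on a compact interval $\mathbf X$, and consider the problem

$$\text{minimize } f(x) \quad\text{over } x\in\mathbf X. \tag{1}$$

We write $f^*$ for the minimum value and $x^*$ for a point where it is attained.

A branch and bound method for (1) may leave many small intervals near $x^*$. Kearfott and Du [3, Theorem 1] bounded their number in terms of $f''$ and the accuracy of the inclusion function. Their proof first obtains a sufficient condition for rejection from a figure, and then verifies it by a worst case analysis of a Taylor remainder. They treated several variables in [1]. Neumaier [4] and Wechsung, Schaber and Barton [5] reconsidered that case by counting the boxes needed to cover a set of nearly optimal points, and Kannan and Barton [2] added constraints. For the univariate bound with its exact constant, the proof in [3] is the simplest earlier one known to us.

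Here we obtain that bound by measuring one enclosure, the one over the outermost surviving interval. The original proof is already short and the two underlying estimates are the same, so the saving is modest. Remark 1 describes it precisely.

Boldface letters denote compact intervals. The lower endpoint, upper endpoint, midpoint and width of $\mathbf Y$ are $\operatorname{lb}\mathbf Y$, $\operatorname{ub}\mathbf Y$, $\operatorname{mid}\mathbf Y$ and $w(\mathbf Y)$. The range of $f$ on $\mathbf Y$ is $f(\mathbf Y)$.

### Inclusion functions.

Fix $\alpha>0$ and $K\ge0$. Throughout, $\mathbf F$ is an *inclusion function of order $\alpha$ with constant $K$*. That is, for every $\mathbf Y\subseteq\mathbf X$, the interval $\mathbf F(\mathbf Y)$ satisfies

$$f(\mathbf Y)\subseteq\mathbf F(\mathbf Y),\qquad w(\mathbf F(\mathbf Y))-w(f(\mathbf Y))\le K\,w(\mathbf Y)^\alpha. \tag{2}$$

### The basic algorithm.

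An outline of the method in [3] is enough for our purpose.

**Algorithm 1.**

1. *Start with $L:=\{\mathbf X\}$ and $\tilde f:=+\infty$.*
2. *Select $\mathbf Y\in L$, and put $\tilde f:=\min\{\tilde f,\operatorname{ub}\mathbf F(\operatorname{mid}\mathbf Y)\}$.*
3. *Replace $\mathbf Y$ in $L$ by its two halves.*
4. *Keep only those $\mathbf Z\in L$ with $\operatorname{lb}\mathbf F(\mathbf Z)\le\tilde f$* (midpoint test).
5. *Stop, or return to step 2.*

In [3], an interval with least lower bound is selected. Our bounds hold for any selection rule. By *the list* we mean $L$ just after step 4. Its members have disjoint interiors. Since $\tilde f\ge f^*$, an interval containing $x^*$ always passes the test.

## 2. A cluster around a global minimizer

The inclusion function

$$\mathbf F(\mathbf Y)=f(\mathbf Y)+[-K\,w(\mathbf Y)^\alpha,\,0] \tag{3}$$

places all the excess width permitted by (2) below the range. Apply it to $f(x)=\mu x^2/2$ on $[-1,1]$, with $\mu,K>0$. The first midpoint gives $\tilde f=f^*=0$. For $k\ge0$, a subinterval $[k\epsilon,(k+1)\epsilon]$ passes the test exactly when

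$$\tfrac12\mu(k\epsilon)^2\le K\epsilon^\alpha .$$

Any interval containing a passing interval also passes. Hence, if a widest interval is always selected, the list at each sufficiently small width $\epsilon=2^{-j}$ has exactly

$$\Big\lfloor\sqrt{2K\epsilon^{\alpha-2}/\mu}\Big\rfloor+1$$

members on each side of $0$. This example attains the bound of the next section.

## 3. Analysis of the cluster

### The main theorem and its corollaries.

**Theorem 1** (Kearfott and Du). *Let $f\in C^2(\mathbf X)$, let $x^*$ be a global minimizer, and let $\tilde f=f^*$. Suppose that the members of the list lying to the right of $x^*$ have width $\epsilon$, and write the last of them as $\mathbf Y=[x^*+n\epsilon,\;x^*+(n+1)\epsilon]$, with $n\ge0$. Assume that $f$ is nondecreasing on $\mathbf Y$ and that*

$$\mu_1=\min_{[x^*,\,x^*+n\epsilon]}f''>0 .$$

*Then the number of these members is at most*

$$RN=\left\lfloor\sqrt{\frac{2K}{\mu_1}}\,\sqrt{\epsilon^{\alpha-2}}\right\rfloor+1 .$$

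*Proof.* Since $\mathbf Y$ passed the test, $\mathbf F(\mathbf Y)$ contains all of $[f^*,\max_{\mathbf Y}f]$. Minimality gives $f'(x^*)\ge0$, so $f'(x^*+t)\ge\mu_1t$ for $0\le t\le n\epsilon$. Hence

$$K\epsilon^\alpha\;\ge\;w(\mathbf F(\mathbf Y))-w(f(\mathbf Y))\;\ge\;\min_{\mathbf Y}f-f^*\;=\;\int_0^{n\epsilon}f'(x^*+t)\,dt\;\ge\;\tfrac12\mu_1(n\epsilon)^2, \tag{4}$$

where the equality uses $\min_{\mathbf Y}f=f(x^*+n\epsilon)$. Thus $n\le\sqrt{2K\epsilon^{\alpha-2}/\mu_1}$, and at most $\lfloor n\rfloor+1$ members of width $\epsilon$ fit in $[x^*,x^*+(n+1)\epsilon]$. □

Replacing $x$ by $-x$ gives the other side.

**Theorem 1b.** *Under the reflected hypotheses, with leftmost member $[x^*-(m+1)\epsilon,\;x^*-m\epsilon]$ and $\mu_2=\min_{[x^*-m\epsilon,\,x^*]}f''>0$, the number of members to the left of $x^*$ is at most*

$$LN=\Big\lfloor\sqrt{2K\epsilon^{\alpha-2}/\mu_2}\Big\rfloor+1 .$$

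**Corollary 1.** *If both theorems apply and $x^*$ is interior to no member of the list, then the list has at most $RN+LN\le2\max\{RN,LN\}$ members.*

The monotonicity hypothesis is not a new restriction. In [3] it is assumed when the rejection criterion is derived, and the theorem is placed at a stage where $\epsilon$ is small. The next corollary verifies that small $\epsilon$ is enough by itself. Thus Theorem 1 covers the result of [3] under either of those standing assumptions.

**Corollary 2.** *Let $f\in C^2(\mathbf X)$ have a unique global minimizer $x^*$, interior to $\mathbf X$, with $f''(x^*)>0$. Consider lists with $\tilde f=f^*$ whose members all have width $\epsilon$, two of them meeting at $x^*$. For all sufficiently small $\epsilon$, Theorems 1 and 1b apply, with $\mu_1,\mu_2\ge f''(x^*)/2$. As $\epsilon\to0$, the number of members on each side of $x^*$ is therefore*

1. *$O(\epsilon^{\alpha/2-1})$, and possibly unbounded, if $\alpha<2$;*
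2. *bounded, and possibly always greater than one, if $\alpha=2$;*
3. *eventually equal to one, if $\alpha>2$.*

*Proof.* Choose $\delta>0$ such that $\mathbf U=[x^*-2\delta,x^*+2\delta]\subseteq\mathbf X$ and $f''\ge f''(x^*)/2$ on $\mathbf U$. On $\mathbf U$, the function $f$ increases away from $x^*$. By uniqueness and compactness, there is $\eta>0$ such that $f(x)\ge f^*+\eta$ whenever $|x-x^*|\ge\delta$.

Let $\epsilon\le\delta$ and $K\epsilon^\alpha<\eta$. The first two inequalities in (4) use only (2) and the midpoint test. They show that each member of the list contains a point where $f<f^*+\eta$. That point is within $\delta$ of $x^*$, so the member lies in $\mathbf U$, and both theorems apply. The three cases follow from the formulas for $RN$ and $LN$ and from the example of Section 2 with $2K\ge\mu$. □

### Remarks.

*Remark 1.* The second inequality in (4) is the contrapositive of condition (2′) of [3]. Read in this direction, it is a comparison of the widths of two nested intervals, so the preliminary criterion and its figure are not needed. The last inequality is the textbook growth estimate for a strongly convex function, obtained as the area of a triangle under $f'$. It replaces the Taylor expansion, its intermediate point and the worst case discussion. Neither estimate is new.

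Three hypotheses of [3] go unused in Theorem 1: the minimizer need not be unique, interior, or a subdivision point. In particular, $n$ need not be an integer.

*Remark 2.* If neither monotonicity nor smallness of $\epsilon$ is assumed, the bound is false, because $\mu_1$ does not control $f$ inside $\mathbf Y$. On $[-2,2]$, take the $C^2$ function

$$f(x)=x^2-\tfrac{15}{4}\max\{|x|-1,0\}^3 .$$

For $1\le|x|\le2$ we have $(|x|-1)^3\le(|x|-1)^2\le x^2/4$. So $f(x)\ge x^2/16$ throughout, and $0$ is the only global minimizer.

Use (3) with $K=1/2$ and $\alpha=2$, and select by least lower bound. Then $\tilde f=0$. The two halves of $[-2,2]$ have lower bound $-2$. The four quarters have lower bounds between $-1/2$ and $-1/4$, since $f(0)=0$ and $f(\pm2)=1/4$. After three bisections the list therefore consists of all four quarters. Two lie to the right of $0$, although $\epsilon=n=1$ and $\mu_1=2$ give $RN=1$.

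For a list of consecutive intervals, as in [3], the bound can fail by only one. Indeed, if $n\ge1$, then $\mu_1>0$ makes $f$ nondecreasing on the next to last member. Applying (4) to that member bounds the count by $RN+1$, for every $\epsilon$.

*Remark 3.* The same chain treats other rates of growth. In place of the hypotheses on $f$ in Theorem 1, let $f\in C^1(\mathbf X)$ satisfy $f'(x^*+t)\ge c\,t^{p-1}$ for $0<t\le(n+1)\epsilon$, where $c>0$ and $p\ge1$. The last term of (4) becomes $c(n\epsilon)^p/p$, and the count is at most

$$\big\lfloor(pK/c)^{1/p}\,\epsilon^{\alpha/p-1}\big\rfloor+1 .$$

The cases $p=3$ and $p=1$ give the thresholds on $\alpha$ in Remarks 2 and 3(ii) of [3]. If $\tilde f>f^*$, then (4) remains valid with $\tilde f$ in place of $f^*$ and with $\tilde f-f^*$ subtracted from the last two terms.

## 4. A numerical comparison

Example 1(A) of [3] can be checked by hand. It uses $f(x)=(x-1)^2$ and $\mathbf F(\mathbf Y)=\mathbf Y(\mathbf Y-2)+1$. For $\mathbf Y=[a,b]\subseteq[0,2]$ of width $\epsilon$,

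$$\mathbf F(\mathbf Y)=[\,b(a-2)+1,\;a(b-2)+1\,]=(a-1)(b-1)+[-\epsilon,\epsilon].$$

We may thus take $\alpha=1$, $K=2$ and $\mu_1=\mu_2=2$. With $\tilde f=0$, the interval $[1+k\epsilon,1+(k+1)\epsilon]$ and its mirror image pass the test exactly when $k(k+1)\le1/\epsilon$. Table 1 compares the resulting counts with the bound and with the published counts for the initial interval $[0,2]$.

| $\epsilon$ | $2^{-7}$ | $2^{-10}$ | $2^{-14}$ | $2^{-17}$ | $2^{-20}$ | $2^{-24}$ |
|---|---|---|---|---|---|---|
| reported in [3] | 22 | 64 | 256 | 724 | 2048 | 8192 |
| from $k(k+1)\le1/\epsilon$ | 22 | 64 | 256 | 724 | 2048 | 8192 |
| $RN+LN$ | 34 | 92 | 364 | 1026 | 2898 | 11586 |

Table 1.

The ratio of the bound to the count tends to $\sqrt2$. The loss occurs in the second inequality of (4), since this extension puts about half of its excess width above the range.

## 5. Conclusions

Under the hypotheses of Theorem 1, the excess width over the last surviving interval must cover the whole rise of $f$ from the minimizer to that interval. The excess is at most $K\epsilon^\alpha$ and the rise is at least $\mu_1(n\epsilon)^2/2$. Comparing the two gives the bound of Kearfott and Du, and Section 2 shows that it is attained.
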